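# A Dimension-Counting Proof of the Linear Lower Bound for Testing Juntas

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that, for every fixed $0<\varepsilon<1/2$ and all $m<n$, testing whether a Boolean function of $n$ variables depends on at most $m$ of them takes $\Omega(m)$ queries. The test may be adaptive and may have two-sided error. The proof uses no tail bound, communication complexity or Fourier analysis. It rests on the fact that a space of dimension $q$ contains at most $q$ linearly independent vectors.

**Keywords**

Property testing, juntas, query complexity, lower bounds, Boolean functions.

## 1 Introduction

A property test [RS96, GGR98] reads a few bits of its input and must tell inputs that have a given property from inputs that are $\varepsilon$-far from having it. A basic property of a Boolean function of $n$ variables is that of being an $m$-junta, or *$m$-dependent*: at most $m$ of the variables affect its value. Fischer et al. [FKR+04] showed that this can be tested with a number of queries independent of $n$, and Blais [Bla09] reduced the number to $O(m\log m+m/\varepsilon)$.

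Chockler and Gutfreund [CG04] gave the first linear lower bound, which they state for all $m<n$ and $0<\varepsilon<1/2$. Their proof is the simplest earlier one that we know. It compares a random function of $m+1$ variables with a random function that ignores one of them. Chernoff and union bounds show that the first function is usually far from being $m$-dependent. Two random processes then show that a test sees no difference until it queries two points differing only in the ignored variable. This argument covers $\varepsilon<1/4$, but not the whole stated range, since a random function is within distance about $1/4$ of a function that ignores a given variable.

Later proofs take parity functions as the hard inputs and need stronger tools. Blais, Brody and Matulef [BBM12] use the communication lower bound for set disjointness. Blais and Kane [BK12] use Fourier analysis and Krawtchouk polynomials. Sağlam [Sağ18] obtains $\Omega(m\log m)$, for $n$ sufficiently large in terms of $m$, from an inequality on random walks. Parities alone cannot handle $m=n-1$: only one parity then fails to be $m$-dependent, and two random queries distinguish it from the others.

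In this paper we prove the $\Omega(m)$ bound for every fixed $0<\varepsilon<1/2$ and all $m<n$ by a single dimension count. The hard input is a parity plus random conjunctions on disjoint blocks of constant size. *Every* such function is far from being $m$-dependent, so there is no concentration step. We then show that each block, with constant probability, uses up one of the $q$ dimensions that $q$ queries provide. For $\varepsilon<1/4$ our constant is smaller than that of [CG04]. It tends to zero as $\varepsilon$ tends to $1/2$, which Section 4 shows to be unavoidable when $m=n-1$.

Several ingredients have precedents. From [CG04] we keep the idea of hiding one irrelevant variable among $m+1$, and of isolating the runs in which two distributions can be told apart. Adding up the contributions of separate coordinates, under a distribution whose inputs all have the same answer, follows Bar-Yossef et al. [BJKS04]. Our dimension count, and the observation that uniform coefficients mask everything in their span, are forms of the "pure constraint" argument of Besselman et al. [BGG+24] for parity decision trees. They also sample biased inputs in two steps, as we do. Adding a parity to force variables to be relevant is a standard device (see, for example, [BGY26]). The proof below does not invoke any of these results.

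## 2 Preliminaries

### 2.1 Definitions and Notations

Boolean functions map $\{0,1\}^n$ to the field $\mathbb F_2$, and all sums and spans of functions are taken over $\mathbb F_2$. We write $x_i$ also for the function $x\mapsto x_i$. The restriction of $f$ to a set $Q\subseteq\{0,1\}^n$ is denoted $f|_Q$. It is a vector in the $|Q|$-dimensional space $\mathbb F_2^Q$. Two points are *$i$-twins* if they differ in coordinate $i$ and nowhere else.

**Definition 2.1** A function is *$m$-dependent* if its value is determined by some set of at most $m$ variables. It is *$\varepsilon$-far from being $m$-dependent* if it disagrees with every $m$-dependent function on at least $\varepsilon2^n$ points.

**Definition 2.2** An *$(\varepsilon,q)$-test for $m$-dependence* is a randomized algorithm that evaluates its input function at no more than $q$ adaptively chosen points. It must reject every $m$-dependent function with probability at most $1/3$, and every function that is $\varepsilon$-far from being $m$-dependent with probability at least $2/3$.

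## 3 The lower bound

Given $m<n$ and $0<\varepsilon<1/2$, let $w$ be the least integer with $2^{-w}\le 1/2-\varepsilon$. Put $k=\lfloor (m+1)/w\rfloor$, and fix disjoint blocks $B_1,\dots,B_k\subseteq\{1,\dots,m+1\}$ of size $w$. For $s\in\{0,1\}^w$, let $I_{j,s}(x)$ be $1$ if the coordinates of $x$ in $B_j$ form the string $s$, and $0$ otherwise.

Choose strings $s_1,\dots,s_k\in\{0,1\}^w$ and bits $c_1,\dots,c_k$ uniformly and independently, and set

$$
g_j=I_{j,s_j},\qquad f=x_1+\dots+x_{m+1}+\sum_{j=1}^k c_jg_j .
$$

**Lemma 3.1** *For every choice of the strings and bits, $f$ is $\varepsilon$-far from being $m$-dependent.*

**Proof:** An $m$-dependent function $h$ ignores some $x_i$ with $i\le m+1$. Flipping $x_i$ always changes $x_1+\dots+x_{m+1}$. It changes $g_j$ only if $B_j$ is the block containing $i$ and the other $w-1$ coordinates in $B_j$ agree with $s_j$. So $f$ takes both values on at least a $1-2^{1-w}$ fraction of the $2^{n-1}$ pairs of $i$-twins. Since $h$ is constant on each pair, it disagrees with $f$ on at least $(1/2-2^{-w})2^n\ge\varepsilon2^n$ points. $\square$

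**Theorem 3.2** *Let $m<n$ and $0<\varepsilon<1/2$, and let $w$ be as above. Every $(\varepsilon,q)$-test for $m$-dependence satisfies*

$$
q\ \ge\ \frac{1}{6\cdot 2^{w}}\left\lfloor\frac{m+1}{w}\right\rfloor .
$$

*In particular, $q=\Omega(m)$ for every fixed $\varepsilon$.*

**Proof:** Run the test on the random function $f$, and let $Q$ be the set of points it queries. Define

$$
V_j=\operatorname{span}\{\,g_t|_Q : t\ne j\,\},
$$

and call $j$ *exposed* if $g_j|_Q\notin V_j$. The vectors $g_j|_Q$ with $j$ exposed are linearly independent in $\mathbb F_2^Q$, so at most $q$ indices are exposed. By linearity of expectation, it suffices to show that each $j$ is exposed with probability at least $\frac12\cdot\frac13\cdot2^{-w}$.

Fix $j$ and some $i\in B_j$. With probability $1/2$ we have $c_j=0$. Condition on this event and on arbitrary values of the strings $s_t$, $t\neq j$. Now $f+x_i$ is $m$-dependent, because $x_i$ cancels from the parity and occurs in no other term. Call a run of the test *informative* if $x_i|_Q\notin V_j$.

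Fix the test's coins, and consider any one complete sequence of queries and answers that is possible with these coins and is not informative. This run occurs exactly when the input takes the listed values on the listed set $Q$. On this set, $x_i$ equals a sum of some of the functions $g_t$, $t\ne j$. Hence adding $x_i$ to $f$ has the same effect on $Q$ as flipping the corresponding bits $c_t$. These bits are uniform and independent, so the run has the same probability on input $f$ as on input $f+x_i$. Summing over the rejecting runs that are not informative, and averaging over the coins, we get

$$
\Pr[f\text{ is rejected}]\ \le\ \Pr[f+x_i\text{ is rejected}]+\Pr[\text{the run on }f\text{ is informative}].
$$

The left side is at least $2/3$ by Lemma 3.1, and the first term on the right is at most $1/3$. So the run on $f$ is informative with probability at least $1/3$.

Finally, $x_i$ is the sum of the functions $I_{j,s}$ over the strings $s$ that assign $1$ to coordinate $i$. Thus for each informative run there is a string $s$ with $I_{j,s}|_Q\notin V_j$. Since $c_j=0$, the string $s_j$ plays no part in $f$ and is independent of the run. It therefore equals $s$ with probability $2^{-w}$, and in that case $j$ is exposed. $\square$

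## 4 Concluding Remarks

Write $\gamma=1/2-\varepsilon$. For $m\ge w$, the bound of Theorem 3.2 has order $\gamma m/\log(1/\gamma)$. One may ask whether a single constant could serve for all $\varepsilon<1/2$ and all $m<n$. The following observation, which is not needed for the lower bound, shows that it cannot. It also shows that for $m=n-1$ and $m\geq 1/\gamma$, our dependence on small $\gamma$ is optimal up to the logarithm. The test uses a counter of the kind familiar from computing with noisy information [FRPU94].

**Proposition 4.1** *If $m=n-1$ and $0<\gamma\le1/6$, then $m$-dependence has a $(1/2-\gamma,\,O(\gamma m+1))$-test.*

**Proof:** Given an input $f$, let $h=f+x_1+\dots+x_n$. Split the variables into $r=O(\gamma m+1)$ groups of size at most $1/(6\gamma)$. A *trial* on a group picks a uniform point, resamples the coordinates in that group, and *succeeds* if the value of $h$ changes. It costs two queries.

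Process the groups in turn. For each group, start a counter at $3$ and make independent trials until the counter reaches $0$, adding $2$ after a success and subtracting $1$ after a failure. Reject if all groups are finished within $18r$ trials in total. Otherwise stop and accept.

Suppose that $f$ is $(1/2-\gamma)$-far from being $m$-dependent. Since $m=n-1$, for every $i$ the function $f$ takes both values on at least a $1-2\gamma$ fraction of the pairs of $i$-twins. So resampling one coordinate changes $h$ with probability at most $\gamma$. Resampling the coordinates of a group one at a time, we see that a trial succeeds with probability at most $1/6$. Each counter thus has drift at most $-1/2$, and reaches $0$ after at most $6$ trials in expectation. By Markov's inequality, the test rejects with probability at least $2/3$.

Suppose instead that $f$ ignores $x_i$. Then flipping $x_i$ always changes $h$, so trials on its group succeed with probability exactly $1/2$. Let $Z$ be the counter of this group. As $\frac12\cdot\frac49+\frac12\cdot\frac32<1$, the quantity $(2/3)^Z$ is a supermartingale. Hence $Z$ ever reaches $0$ with probability at most $(2/3)^3<1/3$, and this bounds the probability of rejection. $\square$

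## References

[BBM12] E. Blais, J. Brody, and K. Matulef. Property testing lower bounds via communication complexity. *Computational Complexity*, 21(2), 2012.

[BGG+24] T. Besselman, M. Göös, S. Guo, G. Maystre, and W. Yuan. Direct sums for parity decision trees. arXiv:2412.06552, 2024.

[BGY26] J. Bao, M. Gao, and P. Yao. Optimal quantum junta testing. arXiv:2609.37926, 2026.

[BJKS04] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 68(4), 2004.

[BK12] E. Blais and D. Kane. Tight bounds for testing $k$-linearity. In *Proc. APPROX-RANDOM*, 2012.

[Bla09] E. Blais. Testing juntas nearly optimally. In *Proc. STOC*, 2009.

[CG04] H. Chockler and D. Gutfreund. A lower bound for testing juntas. *Information Processing Letters*, 90(6), 2004. Our comments refer to the manuscript of October 31, 2002.

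[FKR+04] E. Fischer, G. Kindler, D. Ron, S. Safra, and A. Samorodnitsky. Testing juntas. *Journal of Computer and System Sciences*, 68(4), 2004.

[FRPU94] U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 23(5), 1994.

[GGR98] O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *Journal of the ACM*, 45(4), 1998.

[RS96] R. Rubinfeld and M. Sudan. Robust characterizations of polynomials with applications to program testing. *SIAM Journal on Computing*, 25(2), 1996.

[Sağ18] M. Sağlam. Near log-convexity of measured heat in (discrete) time and consequences. In *Proc. FOCS*, 2018. arXiv:1808.06717.
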